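# A Factorial Threshold for Recovering Betas in the Single Index Model with a Fixed Window and Unknown I.I.D. Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single index model is designed for many assets and a short history. We ask what can be learned about the betas when the number $n$ of days is fixed and the number $N$ of assets grows. We condition on the index returns and assume that the betas lie in a compact interval, the assets are independent, and each asset has i.i.d. errors with its own unknown law. If the index returns are distinct, the first $n!-1$ cross-sectional moments of the betas are identified, with no moment condition on the errors. The average of a continuous function $g$ of beta is identified only if $g$ is a polynomial of degree less than $n!$, even when the error laws are confined to an arbitrarily small gross-error neighborhood of a normal law. For intercepts and errors bounded by $L$, the minimax error of estimating this average tends, as $N\to\infty$ and then $L\to\infty$, to the uniform distance from $g$ to those polynomials. For merely stationary errors, $n!$ is replaced by $n$. We also describe all locally bounded estimators that are unbiased for a function of beta under bounded i.i.d. errors, and give consequences for portfolios with and without short sales.

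**Keywords:** single index model; identification; unbiased estimation; robustness; minimum pseudodistance estimators

## 1. Introduction

The single index model of Sharpe [1] makes portfolio optimization feasible when there are many assets and only a short history is relevant. Toma and Fulga [2] observe that the normal error law cannot be trusted in this setting, and they estimate the regression of each asset on the index by a minimum pseudodistance method. Their asymptotic theory concerns one asset and a long history. Their rolling-window application uses 63 days.

We study the opposite limit, with the window fixed and the number of assets growing. No individual beta can then be estimated consistently. A large portfolio, however, depends on the betas through averages, such as their mean, their dispersion, or the mean of their lower half. Estimation errors need not cancel in these averages. Robust slope estimators have a bias whose leading term is proportional to the skewness of the regressor [3], and this regressor is common to all assets. Noise also distorts the dispersion of the estimated betas, with lasting effects on optimized portfolios [4]. This raises the following question.

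*If the error law of each asset is unknown, which averages of the betas can be recovered from $n$ days and arbitrarily many assets?*

Suppose that the assets are independent, their betas are bounded, and each has i.i.d. errors. Let $K$ be the number of distinct rearrangements of the $n$ index returns, so that $K=n!$ when there are no ties. We prove that, among continuous functions of beta, exactly the polynomials of degree less than $K$ have recoverable averages. Two days determine one moment, three days determine five, and five days determine 119. For other functions, the error that remains with infinitely many assets is governed by best polynomial approximation.

The closest work concerns random coefficient models. Arellano and Bonhomme [5] identify the distribution of the coefficients in short panels when the errors are independent of the coefficients and have restricted serial dependence. Here the error law may vary with the asset and with its beta. The moment argument of Beran and Hall [6] still applies, and $n$ distinct regressor values yield $n-1$ moments; see also Hermann and Holzmann [7]. We show that $n-1$ is the exact answer for stationary errors, and that independence across days raises it to $n!-1$.

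A second line of work concerns unbiased estimation. Halmos [8] showed that an i.i.d. sample of size $n$ from an unrestricted law permits unbiased estimation of the powers of the mean up to degree $n$ only. For linear models restricted by one or two moments, the unbiased estimators are described by Koopmann [9], Pötscher and Preinerstorfer [10], Portnoy [11], and Lei and Wooldridge [12]. Further unbiased estimators exist under i.i.d. errors [12], but we know of no earlier description of them. We give one for a single regressor with an intercept, an arbitrary nonconstant design, and locally bounded estimators.

Several tools are borrowed. The duality between moment matching and polynomial approximation is used as in [13,14]. Products of directional derivatives are the classical source of invisible objects in tomography [15]. We also use the signed form of de Finetti's theorem [16] and a decomposition argument from the theory of ridge functions [17,18].

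Section 2 fixes the model and Section 3 states the main results. Section 4 treats portfolios. All proofs are collected in Appendix A.

## 2. The Single Index Model with a Fixed Window

Let $x=(x_1,\dots,x_n)^T$ be the index returns. We condition on $x$ throughout and assume that it is not constant. The returns of asset $i$ are

$$Y_i=\beta_i x+\xi_i,\qquad \xi_{ij}=\alpha_i+e_{ij},\qquad i=1,\dots,N. \tag{1}$$

The coordinates of $\xi_i$ are i.i.d. with a law $F_i$, which absorbs the intercept $\alpha_i$. We call $F_i$ the error law. The vectors $\xi_i$ are independent. We write $P_{\beta,F}$ for the law of one return vector. Except in Section 3.5, the betas belong to a compact interval $I$ of length $|I|>0$.

If the index has variance $\sigma_M^2$ and $F_i$ has variance $\sigma_i^2$, a portfolio with weights $w_i$ summing to one has variance

$$S(w)=\sigma_M^2\Big(\sum_i w_i\beta_i\Big)^2+\sum_i w_i^2\sigma_i^2. \tag{2}$$

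A *population* is a probability law $\Pi$ for the pair $(\beta,F)$. Its beta marginal is denoted by $G_\Pi$. Infinitely many assets drawn from $\Pi$ reveal the mixture $P_\Pi=\int P_{\beta,F}\,d\Pi$. Two populations are *equivalent* if their mixtures coincide.

We identify permutations with permutation matrices and put

$$\mathcal O=\{\pi x:\pi\in S_n\},\qquad K=|\mathcal O|.$$

For a continuous function $g$ on $I$, let $\mathcal E_K(g)$ be its uniform distance from the polynomials of degree less than $K$.

Finally, for a law $F_0$, $0<\varepsilon\le1$ and $L>0$, define the gross-error neighborhood

$$\mathcal F(F_0,\varepsilon,L)=\{(1-t)F_0+tH:\ 0\le t\le\varepsilon,\ H([-L,L])=1\}.$$

We write $\mathcal F_L$ for the class of all laws on $[-L,L]$. It equals $\mathcal F(\delta_0,1,L)$.

## 3. Recoverable Functions of the Betas

### 3.1. Definitions of the Estimators

Choose $a\in\mathbb R^n$ such that the numbers $s_z=a^Tz$, $z\in\mathcal O$, are distinct. For each $z\in\mathcal O$, fix a permutation $\pi_z$ with $\pi_z z=x$. For a return vector $Y=\beta x+\xi$, put

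$$U_z=a^T\pi_z^{-1}Y=\beta s_z+a^T\pi_z^{-1}\xi. \tag{3}$$

All the noise terms in (3) have the law of $a^T\xi$. The $n$ days thus supply $K$ observations with distinct regressor values and identically distributed noise.

For $0\le k<K$, let $(\lambda_{k,z})_{z\in\mathcal O}$ solve the Vandermonde system

$$\sum_z\lambda_{k,z}s_z^{\,l}=\mathbf 1\{l=k\},\qquad l=0,\dots,K-1. \tag{4}$$

For $0<t\le1$, define

$$T_k=\sum_z\lambda_{k,z}U_z^k,\qquad T_{k,t}=\operatorname{Re}\Big[\frac{k!}{(\mathrm it)^k}\sum_z\lambda_{k,z}e^{\mathrm itU_z}\Big]. \tag{5}$$

The binomial formula and (4) give $E\,T_k=\beta^k$ whenever $F$ has a finite $k$-th moment. The bounded statistic $T_{k,t}$ replaces $T_k$ when the tails are heavy.

### 3.2. Identification

**Theorem 1.**

*(a) Equivalent populations have the same moments of beta up to order $K-1$. No condition on the error laws is needed.*

*(b) For $0<\varepsilon\le1$ and $L>0$, there is a constant $c=c(x,I,\varepsilon,L)\in(0,1)$ with the following property. Let $F_0$ be any law, and let $G_0,G_1$ be laws on $I$ with the same moments up to order $K-1$. Then there are equivalent populations $\Pi_0,\Pi_1$, with error laws in $\mathcal F(F_0,\varepsilon,L)$, and a law $G'$ on $I$, such that*

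$$G_{\Pi_l}=c\,G_l+(1-c)\,G',\qquad l=0,1. \tag{6}$$

*For $\varepsilon=1$, one can take $c=1-O(1/L)$ as $L\to\infty$.*

**Remark 1.** If all errors have the same known normal law, the whole distribution of beta is identified by deconvolution. Part (b) shows that an arbitrarily small asset-specific contamination destroys this property, for every window length.

### 3.3. Minimax Error

We now treat the parameters as fixed and unknown. For a class $\mathcal F$ of error laws, let

$$R_N(g,\mathcal F)=\inf_{\widehat\theta}\ \sup_{\beta_i\in I,\ F_i\in\mathcal F}E\Big|\widehat\theta-\frac1N\sum_{i=1}^Ng(\beta_i)\Big|.$$

The infimum is over all estimators based on $Y_1,\dots,Y_N$, including those that pool information across assets.

**Theorem 2.** *Let $g$ be continuous on $I$. Let $\mathcal F$ be a tight class containing some $\mathcal F(F_0,\varepsilon,L)$, and let $c$ be as in Theorem 1. Then*

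$$c\,\mathcal E_K(g)\le\inf_N R_N(g,\mathcal F)\le\limsup_{N\to\infty}R_N(g,\mathcal F)\le\mathcal E_K(g). \tag{7}$$

*In particular, $R_N(g,\mathcal F)\to0$ if and only if $g$ is a polynomial of degree less than $K$, and*

$$\lim_{L\to\infty}\liminf_{N\to\infty}R_N(g,\mathcal F_L)=\lim_{L\to\infty}\limsup_{N\to\infty}R_N(g,\mathcal F_L)=\mathcal E_K(g). \tag{8}$$

*If $g$ is a polynomial of degree $k<K$ and the moments of order $2k$ are bounded over $\mathcal F$, then $R_N(g,\mathcal F)=O(N^{-1/2})$.*

For example, take $I=[0,2]$ and $g(\beta)=|\beta-1|$, and suppose that the index returns are distinct. By Bernstein's theorem on the approximation of $|t|$ (see [19]), the limit (8) is asymptotic to $0.2801\ldots/n!$ as $n\to\infty$.

### 3.4. Serially Dependent Errors

The factorial is due to the exchangeability of the days. To see this, let $F_i$ now denote the joint law of $n$ consecutive terms of a strictly stationary sequence. Tightness and moment conditions then refer to the one-dimensional marginals.

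**Theorem 3.** *Suppose that the index returns are distinct. In the stationary model, replace both $\mathcal F(F_0,\varepsilon,L)$ and $\mathcal F_L$ by the class of all stationary laws on $[-L,L]^n$. Then Theorems 1 and 2 hold with $K$ replaced by $n$, and with $c=1-O(1/L)$.*

### 3.5. Unbiased Estimators

We return to i.i.d. errors and consider one asset. An *estimator* here is a locally bounded Borel function $T:\mathbb R^n\to\mathbb R$. It is *unbiased for $g$* if $E_{\beta,F}T=g(\beta)$ for all $\beta\in\mathbb R$ and all $F$ with bounded support. A function $h$ is *invariant along* a vector $v$ if $h(y+tv)=h(y)$ for all $y$ and $t$.

**Theorem 4.** *A function $g$ admits an unbiased estimator if and only if $g(\beta)=\sum_{k<K}g_k\beta^k$ for some constants $g_k$. In that case, the unbiased estimators are exactly the functions*

$$T(y)=\sum_{k<K}g_kT_k(y)+\sum_{\pi\in S_n}\big[h_\pi(y)-h_\pi(\pi y)\big], \tag{9}$$

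*where each $h_\pi$ is locally bounded, Borel, and invariant along $x-\pi x$.*

Each bracket in (9) evaluates a statistic that cannot distinguish the index from one of its rearrangements, and subtracts the same statistic evaluated on the rearranged returns. For $g(\beta)=\beta$, every unbiased estimator therefore differs from least squares by a sum of such contrasts. The representation is an identity at every point, and it allows ties in $x$.

## 4. Applications

### 4.1. Portfolios without Short Sales

Consider long-only portfolios in which no position exceeds twice the equal weight, and put

$$B_N=\min\Big\{\sum_iw_i\beta_i:\ 0\le w_i\le 2/N,\ \sum_iw_i=1\Big\}.$$

If the betas are positive and the variances $\sigma_i^2$ are bounded, the minimum of (2) over these portfolios is $\sigma_M^2B_N^2+O(1/N)$. No fixed window suffices to determine $B_N$.

**Corollary 1.** *Let $I=[\beta_0-\rho,\beta_0+\rho]$ and $g_0(\beta)=|\beta-\beta_0|$. Let $\mathcal F$ contain $\mathcal F(F_0,\varepsilon,L)$. Then every sequence of estimators $\widehat B_N$ satisfies*

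$$\liminf_{N\to\infty}\ \sup_{\beta_i\in I,\,F_i\in\mathcal F}E|\widehat B_N-B_N|\ge\frac{c}{2-c}\,\mathcal E_K(g_0)>0.$$

### 4.2. Robust Portfolios with Short Sales

With short sales, hedging the market involves only first and second moments. We show how to carry out the hedge with minimum pseudodistance estimators.

The construction adds a permuted regressor, an idea used for testing by Guan [20] and related to knockoffs [21]. It then uses one estimated beta as an instrument for another, as in the sample-splitting method of Anatolyev and Mikusheva [22]. Here both betas come from one robust fit to the full window.

Let $J$ reverse the order of the days, and put

$$v=\tfrac12(x+Jx),\qquad u=\tfrac12(x-Jx),\qquad d_j=(1,v_j,u_j)^T.$$

Assume that $n\ge5$ and that no three of the points $(x_j,x_{n+1-j})$ are collinear. This holds for almost every $x$, and it means that any three of the $d_j$ are linearly independent. For $\gamma>0$, the criterion of [2] for this design is

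$$Q(\theta,\sigma)=\sigma^{-\gamma/(1+\gamma)}W(\theta,\sigma),\qquad W(\theta,\sigma)=\sum_{j=1}^n\exp\Big(-\frac{\gamma(y_j-d_j^T\theta)^2}{2\sigma^2}\Big). \tag{10}$$

This criterion is unbounded as $\sigma\to0$; see [23] for this phenomenon. We therefore maximize it subject to

$$W(\theta,\sigma)\ge m+\tfrac52,\qquad m=\lfloor(n-3)/2\rfloor. \tag{11}$$

At $\sigma=0$, let $W$ count the zero residuals, and set $Q=\infty$ if (11) holds. If there are several maximizers, take the midrange of each coordinate. Denote the result by $(\widehat\alpha,\widehat\beta^+,\widehat\beta^-,\widehat\sigma)$. Since $x=v+u$, both slopes estimate $\beta$. By Lemma A3, the estimates remain bounded when any $m$ returns of the asset are replaced.

Let $p$ be a bounded positive Borel function, such as $p(\sigma)=1/\max(\sigma^2,s^2)$ with $s>0$. Define

$$w_i=\frac{p(\widehat\sigma_i)}N\big(\eta_1+\eta_2\widehat\beta_i^+\big),\qquad\text{where }\eta_1,\eta_2\text{ solve}\quad\sum_iw_i=1,\quad\sum_iw_i\widehat\beta_i^-=0. \tag{12}$$

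If the system is singular, use equal weights.

**Theorem 5.** *Fix $\gamma>0$, $n\ge5$ and $x$ satisfying the collinearity condition above. Draw the pairs $(\beta_i,F_i)$ independently from a population in which $\beta$ is nondegenerate and independent of $F$, and $\int|t|^{4/(m+1)}dF(t)$ is bounded. Then, as $N\to\infty$, the portfolio (12) satisfies*

$$\sum_iw_i\beta_i=O_P(N^{-1/2}),\qquad\sum_iw_i^2=O_P(N^{-1}).$$

*If the variances $\sigma_i^2$ are also bounded, then $S(w)=O_P(N^{-1})$.*

The order $1/N$ cannot be improved when the $\sigma_i^2$ are bounded away from zero, even with known parameters. For $n=63$, the hedge requires only a moment of order $4/31$.

**Remark 2.** Suppose instead that one regression equivariant slope, with square integrable error, plays both roles in (12), as in a plug-in method. Let $b$ and $V$ be the $p$-weighted mean and variance of its error, and let $\mu$ and $\tau^2$ be the mean and variance of beta. The law of large numbers gives

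$$\sum_iw_i\beta_i\to\frac{\mu V-b\tau^2}{\tau^2+V}.$$

Market risk then remains in general, even when $b=0$.

## 5. Conclusions

For independent assets with bounded betas and unknown i.i.d. errors, the number of rearrangements of the index path determines which averages of the betas can be recovered. It also determines which functions of beta have unbiased estimators. With distinct index returns the threshold is $n!$, and it falls to $n$ for stationary errors.

These results describe the limit of infinitely many assets. We have not optimized the constants, and we do not propose the high-order estimators (5) for practical use. The number of assets needed to approach the limit (8), and the corresponding threshold for several indices, remain open.

## Appendix A. Proof of the Results

We use the following polarization identity. For $\xi\in\mathbb R^n$ and a nonempty set $A\subset\{1,\dots,n\}$, let $H_{\xi,A}=|A|^{-1}\sum_{j\in A}\delta_{\xi_j}$. Then

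$$\sum_{\pi\in S_n}\delta_{\pi\xi}=\sum_{A\ne\emptyset}(-1)^{n-|A|}|A|^n\,H_{\xi,A}^{\otimes n}. \tag{A1}$$

Indeed, after the products are expanded, inclusion–exclusion leaves only the terms that use every index.

Integrating (A1) shows that every permutation invariant finite signed measure $\mu$ on $[-L,L]^n$ has the form $\int H^{\otimes n}d\Lambda(H)$. Here $\Lambda$ is a signed measure on $\mathcal F_L$ with the same total mass as $\mu$, and $\|\Lambda\|\le C_n\|\mu\|$ in total variation norm.

**Proof of Theorem 1.** (a) Let $\psi_F(t)=Ee^{\mathrm ita^T\xi}$. By (3), (4) and Taylor's formula,

$$E\sum_z\lambda_{k,z}e^{\mathrm itU_z}=\psi_F(t)\sum_z\lambda_{k,z}e^{\mathrm it\beta s_z}=\psi_F(t)\Big[\frac{(\mathrm it\beta)^k}{k!}+O(t^K)\Big].$$

The remainder is uniform over $\beta\in I$. Hence, for $k<K$ and $0<t\le1$,

$$|E_{\beta,F}T_{k,t}-\beta^k|\le C\big(t+|1-\psi_F(t)|\big),\qquad|T_{k,t}|\le Ct^{-k}, \tag{A2}$$

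where $C$ does not depend on $\beta$, $F$ or $t$. Dominated convergence gives

$$\int\beta^k\,dG_\Pi=\lim_{t\to0}\int T_{k,t}\,dP_\Pi.$$

The right side depends only on $P_\Pi$.

(b) *Step 1: a signed measure that the returns do not detect.* Put $\varphi_0=G_0-G_1$ and

$$\varphi_j(\beta)=\int_{s\le\beta}\frac{(\beta-s)^{j-1}}{(j-1)!}\,d\varphi_0(s),\qquad j=1,\dots,K.$$

The moments of $\varphi_0$ of orders $0,\dots,K-1$ vanish, so each $\varphi_j$ vanishes outside $I$. Moreover, $\varphi_j'=\varphi_{j-1}$ in the sense of distributions, and $\|\varphi_j\|_1\le2|I|^j/j!$.

Fix a smooth probability density $\omega$ supported in $[-1,1]$. Let $H_L$ be the law with density $L^{-1}\omega(\cdot/L)$, and let $f_L$ be the density of $H_L^{\otimes n}$. Define

$$M=\prod_{z\in\mathcal O}\big(\partial_\beta-z^T\nabla_\xi\big)\big[\varphi_K(\beta)f_L(\xi)\big]=\sum_{j=0}^K\varphi_j\otimes D_jf_L. \tag{A3}$$

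Here $D_0$ is the identity, and $D_j$ is $(-1)^j$ times the $j$-th elementary symmetric polynomial in the operators $z^T\nabla_\xi$. The right side shows that $M$ is a finite signed measure on $I\times[-L,L]^n$.

The factor of (A3) with $z=x$ annihilates every smooth function of $\beta x+\xi$. Integration by parts therefore shows that the image of $M$ under $(\beta,\xi)\mapsto\beta x+\xi$ is zero.

Since permutations preserve $\mathcal O$, each $D_jf_L$ is permutation invariant. For $j\ge1$, it has integral zero and $\|D_jf_L\|_1=L^{-j}\|D_jf_1\|_1$.

*Step 2: two populations with error laws in $\mathcal F_L$.* For $j\ge1$, represent $D_jf_L$ by a signed measure $\Lambda_j$ on $\mathcal F_L$, as after (A1). Put

$$\Lambda=\sum_{j=1}^K\varphi_j(\beta)\,d\beta\otimes\Lambda_j.$$

Each $\Lambda_j$ has total mass zero, so the beta marginal of $\Lambda$ is zero. Furthermore,

$$\|\Lambda\|\le A_L:=2C_n\sum_{j=1}^K\frac{|I|^j\|D_jf_1\|_1}{j!\,L^j}.$$

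The positive and negative parts of $\Lambda$ thus have the same beta marginal, of mass at most $A_L$. Add a common positive measure on $I\times\mathcal F_L$ to both parts, so that they have mass exactly $A_L$. Call the results $\Gamma_0$ and $\Gamma_1$, and set

$$\Pi_l=\frac{G_l\otimes\delta_{H_L}+\Gamma_l}{1+A_L},\qquad l=0,1.$$

Then $(1+A_L)(P_{\Pi_0}-P_{\Pi_1})$ is the image of $M$, which is zero. Equation (6) holds with $c=(1+A_L)^{-1}$. This settles the case $\varepsilon=1$, because $\mathcal F_L\subset\mathcal F(F_0,1,L)$ and $A_L=O(1/L)$.

*Step 3: small contamination.* Let $t_r=\varepsilon r/n$ for $r=0,\dots,n$. By Lagrange interpolation, there are numbers $q_r$ with $\sum_rq_rP(t_r)=P(1)$ for every polynomial $P$ of degree at most $n$. In particular, $\sum_rq_r=1$ and

$$H^{\otimes n}=\sum_rq_r\big((1-t_r)F_0+t_rH\big)^{\otimes n}. \tag{A4}$$

Let $\Pi_l^{(r)}$ be the image of $\Pi_l$ under $(\beta,H)\mapsto(\beta,(1-t_r)F_0+t_rH)$. Write $q_r^\pm$ for the positive and negative parts of $q_r$, put $\kappa=\sum_rq_r^-$, and define

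$$\Pi_l'=\frac1{1+2\kappa}\sum_r\big(q_r^+\Pi_l^{(r)}+q_r^-\Pi_{1-l}^{(r)}\big).$$

These are populations with error laws in $\mathcal F(F_0,\varepsilon,L)$. By (A4),

$$(1+2\kappa)(P_{\Pi_0'}-P_{\Pi_1'})=P_{\Pi_0}-P_{\Pi_1}=0.$$

Their beta marginals are $[G_{\Pi_l}+\kappa(G_{\Pi_0}+G_{\Pi_1})]/(1+2\kappa)$. They therefore satisfy (6) with $c=[(1+A_L)(1+2\kappa)]^{-1}$. ∎

**Proof of Theorem 2.** For the upper bound, let $\sum_{k<K}g_k\beta^k$ be a best approximation to $g$, and use

$$\widehat\theta=\frac1N\sum_i\sum_{k<K}g_kT_{k,t}(Y_i).$$

By (A2) and independence across assets, its risk is at most

$$\mathcal E_K(g)+C_g\Big(t+\sup_{F\in\mathcal F}|1-\psi_F(t)|+t^{-(K-1)}N^{-1/2}\Big).$$

Tightness of $\mathcal F$ implies that the supremum tends to zero with $t$. Taking $t=N^{-1/(2K)}$ proves the upper bound in (7). Under the moment assumption, replace $T_{k,t}$ by $T_k$. The estimator is then unbiased with variance $O(1/N)$.

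For the lower bound, we may assume that $\mathcal E_K(g)>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure of norm one on $I$ that annihilates the polynomials of degree less than $K$ and integrates $g$ to $\mathcal E_K(g)$. Its positive and negative parts have mass $1/2$. Doubling them gives laws $G_0,G_1$ with the same moments up to order $K-1$ and

$$\int g\,d(G_0-G_1)=2\,\mathcal E_K(g). \tag{A5}$$

Draw the parameters of the $N$ assets independently from the population $\Pi_l$ of Theorem 1(b), and write $E_l$ for the resulting expectation. The data have the same law for $l=0$ and $l=1$. Let $\theta_N$ be any bounded function of the parameters. We may restrict attention to bounded estimators, and these satisfy $E_0\widehat\theta=E_1\widehat\theta$. Hence

$$\max_lE_l|\widehat\theta-\theta_N|\ge\tfrac12|E_0\theta_N-E_1\theta_N|. \tag{A6}$$

For $\theta_N=N^{-1}\sum_ig(\beta_i)$, the right side equals $c\,\mathcal E_K(g)$, by (6) and (A5). This proves (7). Finally, (8) follows because $c\to1$ for the classes $\mathcal F_L$. ∎

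**Proof of Theorem 3.** Replace the $K$ pairs $(U_z,s_z)$ by the $n$ pairs $(Y_j,x_j)$, where $Y_j$ now denotes the return on day $j$. The positive results above used only that the regressor values are distinct and that the noise terms have a common law. They therefore hold with $K=n$.

For the negative results, take the product in (A3) over the $n$ cyclic shifts of $x$. Each $D_jf_L$ is then invariant under cyclic shifts, and so are its positive and negative parts. For $j\ge1$, it follows that

$$D_jf_L=\tfrac12\|D_jf_L\|_1\,(H_j^+-H_j^-),$$

where $H_j^\pm$ are cyclically invariant probability laws on $[-L,L]^n$. Such a law is stationary, since the periodic extension of a vector with that law is a stationary sequence. Step 2 now applies with $\Lambda_j=\frac12\|D_jf_L\|_1(\delta_{H_j^+}-\delta_{H_j^-})$. The proof of Theorem 2 is unchanged. ∎

For Theorem 4, write $\Delta_vf(y)=f(y+v)-f(y)$. In the next two lemmas, all functions are locally bounded Borel functions on a finite-dimensional real vector space.

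**Lemma A1.** *Let $v_1,\dots,v_r$ be nonzero and pairwise linearly independent. Suppose that $\Delta_{t_1v_1}\cdots\Delta_{t_rv_r}f=0$ for all $t_1,\dots,t_r$. Then $f=\sum_lf_l$, with $f_l$ invariant along $v_l$.*

**Proof.** We use induction on $r$, the case $r=1$ being trivial. Put $v=v_r$ and $\bar f(y)=\int_0^1f(y+tv)\,dt$. Both $f-\bar f=-\int_0^1\Delta_{tv}f\,dt$ and $\Delta_vf$ satisfy the hypothesis for $v_1,\dots,v_{r-1}$. Thus $f-\bar f$ has the required form, and $\Delta_vf=\sum_{l<r}\phi_l$ with $\phi_l$ invariant along $v_l$.

Choose linear forms $\ell_l$ with $\ell_l(v)=1$ and $\ell_l(v_l)=0$, and set

$$\Phi_l(y)=\int_0^{\ell_l(y)}\phi_l(y-sv)\,ds.$$

Then $\Phi_l$ is invariant along $v_l$, and

$$\Delta_{tv}\Phi_l(y)=\int_0^t\phi_l(y+sv)\,ds,\qquad\Delta_{tv}\bar f(y)=\int_0^t\Delta_vf(y+sv)\,ds.$$

Hence $\bar f-\sum_{l<r}\Phi_l$ is invariant along $v$. ∎

**Lemma A2.** *Suppose that any three or fewer of $v_1,\dots,v_r$ are linearly independent. Let $f_l$ be invariant along $v_l$, with $\sum_lf_l=0$. Then $f_l=\sum_{k\ne l}f_{lk}$, where $f_{lk}=-f_{kl}$ is invariant along both $v_l$ and $v_k$.*

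**Proof.** The case $r=1$ is trivial. For $r>1$, the function $f_r=-\sum_{l<r}f_l$ is annihilated by $\prod_{l<r}\Delta_{t_lv_l}$. It descends to the quotient by $v_r$, where the images of $v_1,\dots,v_{r-1}$ are nonzero and pairwise independent. Lemma A1 gives $f_r=\sum_{l<r}f_{rl}$, with $f_{rl}$ invariant along $v_r$ and $v_l$.

The functions $f_l+f_{rl}$, $l<r$, are invariant along $v_l$ and sum to zero. Apply the induction hypothesis to them, and put $f_{lr}=-f_{rl}$. ∎

**Proof of Theorem 4.** If $T$ is unbiased for $g$, then (A1) gives

$$\sum_{\pi\in S_n}T(\beta x+\pi\xi)=n!\,g(\beta)\qquad\text{for all }\beta,\xi. \tag{A7}$$

As a function of $(\beta,\xi)$, the term indexed by $\pi$ is invariant along $v_z=(1,-z)$, where $z=\pi^{-1}x$. Applying $\prod_{z\in\mathcal O}\Delta_{tv_z}$ to (A7) yields $\Delta_t^Kg=0$ for all $t$. The function $g(\beta)=T(\beta x)$ is locally bounded and Borel. By Fréchet's classical theorem on this difference equation, it is a polynomial of degree less than $K$.

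Every function (9) is unbiased. Indeed, $E\,T_k=\beta^k$, and

$$h_\pi(\pi Y)=h_\pi(\beta\pi x+\pi\xi)=h_\pi(\beta x+\pi\xi)$$

has the same law as $h_\pi(Y)$.

For the converse, subtract $\sum_kg_kT_k$, so that $T$ is unbiased for zero. Let $S_x$ be the stabilizer of $x$, and put $\bar T=|S_x|^{-1}\sum_{\pi\in S_x}T\circ\pi$. The difference $T-\bar T$ is a sum of contrasts of the required form, because $x-\pi x=0$ for $\pi\in S_x$.

The function $\bar T$ is unbiased for zero and invariant under $S_x$. Grouping (A7) by cosets gives

$$\sum_{z\in\mathcal O}f_z=0,\qquad f_z(\beta,\xi)=\bar T(\beta x+\pi_z\xi),$$

where $f_z$ is invariant along $v_z$.

The points of $\mathcal O$ lie on a Euclidean sphere, so no three of them are collinear. Any three or fewer of the vectors $v_z$ are therefore linearly independent, and Lemma A2 applies. Put $k_{zz'}(\xi)=f_{zz'}(0,\xi)$. This function is invariant along $z-z'$, and $k_{zz'}=-k_{z'z}$. For each $z$ we have $\bar T(y)=\sum_{z'\ne z}k_{zz'}(\pi_z^{-1}y)$. Averaging over $z$ gives

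$$\bar T(y)=\frac1K\sum_{\{z,z'\}}\big[k_{zz'}(\pi_z^{-1}y)-k_{zz'}(\pi_{z'}^{-1}y)\big],$$

where the sum is over unordered pairs.

Each bracket equals $h(y)-h(\pi y)$, with $h=k_{zz'}\circ\pi_z^{-1}$ and $\pi=\pi_z\pi_{z'}^{-1}$. The function $h$ is invariant along $\pi_z(z-z')=x-\pi x$. Collecting the terms with the same $\pi$ proves (9). ∎

**Proof of Corollary 1.** Let $B(G)=2\int_0^{1/2}G^{-1}(s)\,ds$. Then $B_N$ is the value of $B$ at the empirical law of the betas. The functional $B$ is bounded and weakly continuous on the laws on $I$. If $G$ is symmetric about $\beta_0$, then $B(G)=\beta_0-\int g_0\,dG$.

Choose $G_0,G_1$ satisfying (A5) for $g_0$, and symmetrize them about $\beta_0$. This preserves (A5) and the equality of moments. Take $\Pi_l$ and $G'$ from Theorem 1(b), and let $G''$ be the reflection of $G'$ about $\beta_0$. The populations

$$\frac{\Pi_l+(1-c)\,G''\otimes\delta_{F_0}}{2-c},\qquad l=0,1,$$

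are equivalent and have symmetric beta marginals. The values of $B$ at these marginals differ by $2c\,\mathcal E_K(g_0)/(2-c)$. Under each population, $E_lB_N$ converges to the corresponding value. The claim follows from (A6). ∎

**Lemma A3.** *The estimator defined by (10) and (11) exists and is Borel. For $Y=\beta x+\xi$, the quantities $\delta^\pm=\widehat\beta^\pm-\beta$, $\widehat\alpha$ and $\widehat\sigma$ depend only on $\xi$. Replacing $\xi$ by $J\xi$ changes the sign of $\delta^-$ and leaves the others unchanged. If $q$ is the $(m+1)$-th largest of the $|\xi_j|$, then*

$$|\widehat\alpha|+|\delta^+|+|\delta^-|+\widehat\sigma\le Cq, \tag{A8}$$

*where $C$ depends only on $x$ and $\gamma$.*

**Proof.** Adding $\beta x$ to the data translates the set of maximizers by $(0,\beta,\beta,0)$. Since $Jv=v$ and $Ju=-u$, reversing the data reflects its third coordinate. Midranges respect both operations, so we may take $Y=\xi$.

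At least $n-m\ge m+3$ observations satisfy $|\xi_j|\le q$. Hence $(\theta,\sigma)=(0,C_1q)$ is feasible for a sufficiently large constant $C_1$. All feasible points have $m+\frac52\le W\le n$. Any feasible point with at least as large a value of $Q$ therefore has $\sigma\le C_2q$.

By (11), at least $m+3$ terms of $W$ are at least $1/(2n)$. The corresponding residuals are at most $C_3\sigma$ in absolute value. At least three of these observations have $|\xi_j|\le q$. Their rows $d_j$ are linearly independent, so $\|\theta\|\le C_4(q+\sigma)$. This gives (A8).

The feasible set is closed in $(y,\theta,\sigma)$, and $Q$ is continuous on it with values in $(0,\infty]$. The same bounds show that the positive superlevel sets of $Q$ are compact, locally uniformly in $y$. Thus the maximizers form a nonempty compact set. The maximal value is upper semicontinuous in $y$, also after adding a closed half-line constraint on one coordinate. Comparing the constrained and unconstrained values shows that the extreme coordinates of the maximizers are Borel. ∎

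**Proof of Theorem 5.** We have

$$q^4\le\sum_{|A|=m+1}\ \prod_{j\in A}|\xi_j|^{4/(m+1)}.$$

Independence of the errors and (A8) imply that $\delta^\pm$ have finite fourth moments. Write $p_i=p(\widehat\sigma_i)$. Since $\xi_i$ and $J\xi_i$ have the same law, Lemma A3 gives

$$E[p_i\delta_i^-]=E[p_i\widehat\beta_i^+\delta_i^-]=0.$$

Both variables have finite variance, so their averages over the assets are $O_P(N^{-1/2})$.

The matrix of the system for $(\eta_1,\eta_2)$ therefore converges in probability to

$$\begin{pmatrix}E[p_1]&E[p_1\widehat\beta_1^+]\\ E[p_1\beta_1]&E[p_1\beta_1\widehat\beta_1^+]\end{pmatrix}.$$

Because $\beta_1$ is independent of $(p_1,\delta_1^+)$, its determinant is $(Ep_1)^2\operatorname{Var}(\beta_1)>0$. Thus the system is nonsingular with probability tending to one, and $\eta_1,\eta_2=O_P(1)$. On this event, (12) gives

$$\sum_iw_i\beta_i=-\frac{\eta_1}N\sum_ip_i\delta_i^--\frac{\eta_2}N\sum_ip_i\widehat\beta_i^+\delta_i^-=O_P(N^{-1/2}).$$

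Also, $\sum_iw_i^2=N^{-2}\sum_ip_i^2(\eta_1+\eta_2\widehat\beta_i^+)^2=O_P(N^{-1})$. The last assertion follows from (2). ∎
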